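# Jackknife Model Averaging for Quantile Regressions: A Short Proof of Optimality under Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof that the jackknife model averaging weights of Lu and Su (2015) asymptotically minimize the final prediction error of quantile regression. The proof uses convexity and a single maximal inequality, with no Bahadur representation, limit distribution or covering argument. We keep their moment, eigenvalue and growth conditions. We add one condition, a Lipschitz bound on the conditional density, which their proof uses but their assumptions omit. Continuity on the real line can replace this bound when the model dimensions are bounded. Some addition is unavoidable: we construct a location model that satisfies all the printed assumptions and in which the jackknife weights are not asymptotically optimal.

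**JEL Classification:** C51, C52

**Key Words:** Convexity; Final prediction error; Leave-one-out cross-validation; Model averaging; Quantile regression

## 1 Introduction

A forecaster with many candidate quantile regression (QR) models can combine them instead of choosing one. Jackknife model averaging (JMA), proposed for least squares by Hansen and Racine (2012), picks the weights by leave-one-out cross-validation. Lu and Su (2015, LS hereafter) carry the method over to QR. Their main result, Theorem 3.3, states that the selected weights asymptotically attain the smallest final prediction error (FPE) over the simplex. Every model may be misspecified, and both the dimensions and the number of the models may diverge.

The proof in LS has several layers. It first establishes consistency, stochastic equicontinuity and asymptotic normality for one model. It then uses a chi-square approximation to control all the leave-one-out estimators. Finally, it splits the gap between the cross-validation criterion and the FPE into five terms and bounds them separately.

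Later work has widened the scope of the method. Wang et al. (2023) consider high-dimensional QR, and Lee and Shin (2023) study complete subset averaging. Yu et al. (2025) treat general losses, starting from assumed convergence rates for the fitted values. Gu et al. (2025) and Wan et al. (2025) use a fixed number of folds and take uniform convergence of the candidate estimators as a high-level condition, which Wan et al. verify for smooth losses. Of these, Wan et al. is closest in technique: they handle the simplex by symmetrization and contraction, with sub-Gaussian regressors and bounded pseudo-true parameters.

In this paper we prove the leave-one-out result from primitive conditions. The proof rests on the fact that each population objective rises away from its minimizer faster than sampling noise, which has two consequences. First, it traps all the leave-one-out estimators at once, because deleting an observation perturbs the objective by no more than the order of that noise. Second, it bounds the pseudo-true parameters by exactly the amount needed for a uniform law of large numbers over the weights. One maximal inequality serves both purposes.

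The individual tools are known. The reduction to uniform approximation of the risk goes back to Li (1987) and is used by LS. Localization by convexity is standard (Hjort and Pollard, 1993). Contraction over $\ell_1$ balls appears in van de Geer (2008) and Belloni and Chernozhukov (2011), and the latter also bound the QR risk below by a quadratic minus a cubic term.

One qualification is needed. The assumptions in LS require the conditional density only to be bounded and continuous. In verifying their display (A.7), however, LS bound its increments as if it were Lipschitz, and their main theorem depends on that display. We state this bound as an assumption. **We do not prove the theorem from the printed assumptions alone, because in that form it is false** (Theorem 3.4). The wording and numbering of LS cited here are those of the 2014 working paper.

The paper proceeds as follows. Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendices A and B contain the whole proof of optimality. Appendix C contains the counterexample.

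NOTATION. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\lambda_{\min}$, $\lambda_{\max}$ for extreme eigenvalues. The letter $C$ denotes a constant that does not depend on $n$ or on the model and may change between occurrences. "W.p.a.1" means with probability approaching one.

## 2 Quantile regression model averaging

In this section we set out the candidate models and the weight choice.

### 2.1 Candidate models

Let $(y,\mathbf x)$ be an independent copy of the observations $(y_i,\mathbf x_i)$, $i=1,\dots,n$, where $\mathbf x=(x_1,x_2,\dots)$. Fix $\tau\in(0,1)$ and write
$$y=\mu+\varepsilon,\qquad \mu=\sum_{j\ge1}\theta_jx_j, \tag{2.1}$$
where $\mu$ is the conditional $\tau$th quantile. There are $M\ge2$ models. Model $m$ uses a subvector $\mathbf x_{(m)}$ of $\mathbf x$ of length $k_m$, and $\bar k=\max_m k_m$. The list of models is nonrandom and may change with $n$.

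Let $\mathbf z\in\mathbb R^p$ collect the regressors that occur in at least one model, so that $p\le M\bar k$. Padding coefficients with zeros identifies model $m$ with a coordinate subspace $\mathbb V_m$ of $\mathbb R^p$. With $\rho_\tau(e)=e[\tau-\mathbf 1\{e\le0\}]$, put
$$Q(\Theta)=E\rho_\tau(y-\mathbf z'\Theta),\qquad Q_n(\Theta)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\mathbf z_i'\Theta).$$
The pseudo-true parameter $\Theta^*_{(m)}$ minimizes $Q$ over $\mathbb V_m$. The estimator $\hat\Theta_{(m)}$ minimizes $Q_n$ over $\mathbb V_m$, and $\hat\Theta_{i(m)}$ does so with the $i$th summand removed. Any measurable choice of sample minimizers is allowed.

### 2.2 Jackknife weighting

Let $\mathcal W=\{\mathbf w\in[0,1]^M:\sum_m w_m=1\}$. Define
$$CV_n(\mathbf w)=\frac1n\sum_{i=1}^n\rho_\tau\Big(y_i-\sum_m w_m\mathbf z_i'\hat\Theta_{i(m)}\Big),\qquad FPE_n(\mathbf w)=Q\Big(\sum_m w_m\hat\Theta_{(m)}\Big).$$
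Thus $FPE_n(\mathbf w)$ is the expected loss on a new observation, given the sample. The JMA weight $\hat{\mathbf w}$ minimizes $CV_n$ over $\mathcal W$.

## 3 Asymptotic Optimality

In this section we first show that the pseudo-true parameters are well separated minimizers. We then deduce optimality from that property, and finally discuss the added assumption.

### 3.1 Separation of the pseudo-true parameters

Let $f(\cdot|\mathbf x)$ be the conditional density of $y$. Put $q_m=\mathbf z'\Theta^*_{(m)}$ and
$$\Sigma_{(m)}=E[\mathbf x_{(m)}\mathbf x_{(m)}'],\qquad A_{(m)}=E[f(q_m|\mathbf x)\mathbf x_{(m)}\mathbf x_{(m)}'],$$
$$B_{(m)}=E[(\tau-\mathbf 1\{y\le q_m\})^2\mathbf x_{(m)}\mathbf x_{(m)}'].$$
The first three assumptions are those of LS. The condition $E|y|<\infty$ is tacit there, since the FPE is otherwise infinite.

**Assumption A.1.** (i) The data are IID, (2.1) holds, and $E|y|<\infty$.

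(ii) $P(\varepsilon\le0|\mathbf x)=\tau$ a.s.

(iii) $E\mu^4<\infty$ and $\sup_jEx_j^8\le c_{\mathbf x}<\infty$.

**Assumption A.2.** (i) Almost surely, $f(\cdot|\mathbf x)$ is at most a constant $c_f$ and is continuous over its support.

(ii) $0<\underline c_{A(m)}\le\lambda_{\min}(A_{(m)})$ and $c_f\lambda_{\max}(\Sigma_{(m)})\le\bar c_{A(m)}<\infty$.

(iii) The eigenvalues of $B_{(m)}$ lie in $[\underline c_{B(m)},\bar c_{B(m)}]\subset(0,\infty)$.

(iv) $(\bar c_{A(m)}+\bar c_{B(m)})/k_m=O(\underline c_{A(m)}^2)$.

**Assumption A.3.** Let $\underline c_A,\underline c_B$ be the minima over $m$ of the lower constants in A.2, and let $\bar c_A,\bar c_B$ be the maxima of the upper ones.

(i) $\bar k^4\bar c_A/(n\underline c_B)\to0$ and $\bar k^4(\log n)^4/(n\underline c_B^2)\to0$.

(ii) $nM\,n^{-0.5L^2\bar k\underline c_A^3/(\bar c_A\bar c_B)}\to0$ for some constant $L$.

The main theorem of LS also imposes
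$$n^3/[\bar k^2M(\log M)^4]\to\infty. \tag{3.1}$$
The next assumption makes the continuity in A.2(i) uniform over the models.

**Assumption A.4.** At least one of the following holds.

(a) There is a constant $c_L$ such that, almost surely, $f(q_m+u|\mathbf x)\ge f(q_m|\mathbf x)-c_L|u|$ for all $u$, $m$ and $n$.

(b) Almost surely $f(\cdot|\mathbf x)$ is continuous on $\mathbb R$. In addition, the variables $(\mathbf z'v)^2/\underline c_A$, indexed by $n$, $m$ and unit vectors $v\in\mathbb V_m$, are uniformly integrable.

A.4(a) is one side of the Lipschitz bound that LS apply in deriving their (A.7). The uniform integrability in A.4(b) follows from A.1–A.3 when $\bar k$ is bounded; see the remark in Appendix A. As in LS, the eigenvalue constants may tend to zero or infinity.

To compare sampling noise with the growth of the population objectives, define $\eta_n=\sqrt{\log(2Mp)/n}$ and
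$$\gamma_n(r)=\min_{m\le M}\ \inf_{\Delta\in\mathbb V_m,\ \|\Delta\|=r/\sqrt{\bar k}}\big[Q(\Theta^*_{(m)}+\Delta)-Q(\Theta^*_{(m)})\big].$$

**Theorem 3.1** *Suppose Assumptions A.1–A.4 and (3.1) hold. Then*
$$p(\log 2p)^3=O(n^3),\qquad\text{and}\qquad \gamma_n(r)/\eta_n\to\infty\ \text{ for every fixed } r>0. \tag{3.2}$$

This is a deterministic statement, proved by Taylor's formula and Hölder's inequality. The proof does not use A.2(iv) or the first part of A.3(i).

### 3.2 Asymptotic optimality of the jackknife weights

The probabilistic part of the argument needs only A.1 and (3.2).

**Theorem 3.2** *Suppose Assumption A.1 holds, the minimizers $\Theta^*_{(m)}$ exist, and (3.2) holds. Then $\sup_{\mathbf w\in\mathcal W}|CV_n(\mathbf w)-FPE_n(\mathbf w)|=o_P(1)$, and*
$$\frac{FPE_n(\hat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}FPE_n(\mathbf w)}=1+o_P(1). \tag{3.3}$$

Combining the two theorems gives the result of LS, with their growth conditions unchanged.

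**Corollary 3.3** *Suppose Assumptions A.1–A.4 and (3.1) hold. Then (3.3) holds.*

Assumption A.4 enters only through the quadratic lower bound (A.6) below. LS invoke a bound of the same form in their Appendix B, and any other condition that delivers (A.6) can replace A.4.

### 3.3 The role of uniform smoothness

Assumption A.4 cannot simply be dropped.

**Theorem 3.4** *Let $\tau=1/2$. There are a fixed location model $y=\mu+\varepsilon$, with $\varepsilon$ independent of $\mathbf x$ and having a bounded continuous density on $\mathbb R$, and a sequence of model lists such that Assumptions A.1–A.3 and (3.1) hold but (3.3) fails.*

The reason is that $A_{(m)}$ measures curvature at a single point. A very thin spike in the density makes $A_{(m)}$ positive while leaving the objective almost flat. A sample median can then be tied, and its leave-one-out version moves systematically away from the deleted observation. This behavior is familiar for the majority rule in classification (Kearns and Ron, 1999; Nachum et al., 2026). With many models some model is likely to be tied, and cross-validation mistakes its leave-one-out predictions for useful information.

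## 4 Concluding Remarks

In this paper we derive the optimality of JMA for quantile regressions from a separation property of the population objectives. That property follows from the conditions of LS together with Assumption A.4, and optimality can fail without A.4. The argument bypasses the limit distribution of the estimators. It therefore does not reprove the normality and rate results in Theorems 3.1 and 3.2 of LS.

## APPENDIX

We use three elementary facts throughout. First, $\rho_\tau$ is convex and 1-Lipschitz. Second, by the Minkowski and Cauchy–Schwarz inequalities,
$$(E|\mathbf z'\Delta|^8)^{1/8}\le c_{\mathbf x}^{1/8}\|\Delta\|_1\le c_{\mathbf x}^{1/8}\sqrt{\bar k}\,\|\Delta\|\qquad\text{for }\Delta\in\mathbb V_m. \tag{A.1}$$
Third, if $h$ is convex on $\mathbb V_m$, $h(0)=0$, and $h\ge\gamma$ on the sphere $\|\Delta\|=t$, then
$$h(\Delta)\ge\gamma\|\Delta\|/t\qquad\text{whenever }\|\Delta\|\ge t. \tag{A.2}$$

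## A Proof of Theorem 3.1

Let $\Lambda=\max_m\lambda_{\max}(\Sigma_{(m)})$. Since $\min(\tau,1-\tau)^2\Sigma_{(m)}\le B_{(m)}\le\Sigma_{(m)}$, Assumptions A.1 and A.2 give $\underline c_B\le\min(\Lambda,c_{\mathbf x}^{1/4})$ and $\Lambda^2\le C\bar c_A\bar c_B$. Assumption A.3(ii) forces $L^2\bar k\underline c_A^3\ge2\bar c_A\bar c_B$ for large $n$. Hence
$$1/\underline c_A\le C\bar k^{1/3}\Lambda^{-2/3}. \tag{A.3}$$

By $p\le M\bar k$ and (3.1),
$$p(\log2p)^3\le CM\bar k^2(\log M)^3=o(n^3).$$
This is the first part of (3.2). Condition (3.1) also gives $\eta_n=O(\sqrt{\log n/n})$. So, by A.3(i),
$$\bar k^2\Lambda^{-\alpha}\eta_n\le C\bar k^2\eta_n/\underline c_B\to0\qquad\text{for }0\le\alpha\le1. \tag{A.4}$$

Fix $K>0$ and let $t=K\sqrt{\bar k}\,\eta_n/\underline c_A$. By (A.3) and (A.4), $\sqrt{\bar k}\,t\le CK\bar k^{4/3}\Lambda^{-2/3}\eta_n\to0$. Take $\Delta\in\mathbb V_m$ with $\|\Delta\|=t$, and put
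$$g=\mathbf z'\Delta,\qquad\omega=\sup_{0\le u\le1}[f(q_m|\mathbf x)-f(q_m+ug|\mathbf x)].$$
The function $u\mapsto Q(\Theta^*_{(m)}+u\Delta)$ has derivative $E[\{P(y\le q_m+ug|\mathbf x)-\tau\}g]$, which vanishes at the minimizer $u=0$. Therefore
$$Q(\Theta^*_{(m)}+\Delta)-Q(\Theta^*_{(m)})=\int_0^1(1-u)E[f(q_m+ug|\mathbf x)g^2]\,du\ge\tfrac12\underline c_At^2-\tfrac12E[\omega g^2]. \tag{A.5}$$
We claim that $E[\omega g^2]=o(\underline c_At^2)$ uniformly in $m$ and $\Delta$.

Under A.4(a), $\omega\le c_L|g|$. Hölder's inequality and (A.1) give
$$E|g|^3\le(Eg^2)^{5/6}(Eg^8)^{1/6}\le C\Lambda^{5/6}\bar k^{2/3}t^3.$$
By (A.3) and (A.4),
$$\frac{E[\omega g^2]}{\underline c_At^2}\le\frac{CK\Lambda^{5/6}\bar k^{7/6}\eta_n}{\underline c_A^2}\le CK\bar k^{11/6}\Lambda^{-1/2}\eta_n\to0.$$

Under A.4(b), consider any sequence of pairs $(m,\Delta)$. The variables $q_m$ are bounded in $L^1$ because $Q(\Theta^*_{(m)})\le Q(0)$, and $g\to0$ in probability by (A.1). Since $f(\cdot|\mathbf x)$ is uniformly continuous on compact sets, $\omega\to0$ in probability. As $0\le\omega\le c_f$, uniform integrability of $g^2/(\underline c_At^2)$ gives the claim.

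It follows that, for large $n$ and all $m$,
$$Q(\Theta^*_{(m)}+\Delta)-Q(\Theta^*_{(m)})\ge\underline c_At^2/4\qquad\text{for }\Delta\in\mathbb V_m,\ \|\Delta\|=t. \tag{A.6}$$
For fixed $r$ we eventually have $t\le r/\sqrt{\bar k}$. Then (A.2) yields $\gamma_n(r)\ge r\underline c_At/(4\sqrt{\bar k})=Kr\eta_n/4$. Since $K$ is arbitrary, the proof is complete. ■

**Remark.** The inequality $\underline c_A\le c_f\Lambda$ and (A.3) imply $\underline c_A\ge1/(C\bar k)$. If $\bar k$ is bounded, (A.1) therefore gives the uniform integrability in A.4(b).

## B Proof of Theorem 3.2

Let $\sigma_1,\dots,\sigma_n$ be independent uniform random signs, independent of the data. We use two textbook inequalities.

*Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For IID $Z_i$ and a class of integrable functions $g$ for which the suprema are measurable,
$$E\sup_g\Big|\sum_i[g(Z_i)-Eg(Z_i)]\Big|\le2E\sup_g\Big|\sum_i\sigma_ig(Z_i)\Big|.$$

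*Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). Let $F:\mathbb R_+\to\mathbb R_+$ be convex and increasing, let $T\subset\mathbb R^n$ be bounded, and let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. Then
$$EF\Big(\tfrac12\sup_{t\in T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le EF\Big(\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|\Big).$$

Put $G_n=Q_n-Q$ and $s_n^2=\max_{j\le p}n^{-1}\sum_iz_{ij}^2$.

**Lemma B.1** *Suppose A.1 holds and $p(\log2p)^3=O(n^3)$. Then $Es_n^2\le C$. Moreover, for all $r>0$ and all nonrandom $\Theta_1,\dots,\Theta_M\in\mathbb R^p$,*
$$E\max_{m\le M}\sup_{\|\Delta\|_1\le r}|G_n(\Theta_m+\Delta)-G_n(\Theta_m)|\le Cr\eta_n,$$
*where $C$ depends on neither $r$ nor the $\Theta_m$.*

**Proof.** The first bound is a variant of a known maximal inequality (Chernozhukov et al., 2015). Let $b=n/\log(2p)$ and $U_{ij}=\min(z_{ij}^2,b)$, so that $z_{ij}^2\le U_{ij}+z_{ij}^8/b^3$. Since $e^u\le1+2u$ on $[0,1]$,
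$$E\exp\Big(\sum_iU_{ij}/b\Big)\le\exp(2nc_{\mathbf x}^{1/4}/b).$$
Jensen's inequality gives $E\max_j\sum_iU_{ij}\le b\log p+2nc_{\mathbf x}^{1/4}$. Hence $Es_n^2\le1+2c_{\mathbf x}^{1/4}+pc_{\mathbf x}/b^3\le C$.

By symmetrization, the second expectation is at most $2E\max_mS_m$, where
$$S_m=\sup_{\|\Delta\|_1\le r}\Big|\frac1n\sum_i\sigma_i\big[\rho_\tau(y_i-\mathbf z_i'\Theta_m-\mathbf z_i'\Delta)-\rho_\tau(y_i-\mathbf z_i'\Theta_m)\big]\Big|.$$
Let $E_\sigma$ denote expectation given the data. Contraction and the bound $\cosh u\le e^{u^2/2}$ give, for $\lambda>0$,
$$E_\sigma e^{\lambda S_m}\le E_\sigma\exp\Big(2\lambda r\max_j\Big|\frac1n\sum_i\sigma_iz_{ij}\Big|\Big)\le2p\exp(2\lambda^2r^2s_n^2/n).$$
Sum over $m$, apply Jensen's inequality, and take $\lambda=n\eta_n/r$. This gives $E_\sigma\max_mS_m\le r\eta_n(1+2s_n^2)$, and taking expectations finishes the proof. ■

We now prove the theorem. Write $\Theta^*(\mathbf w)=\sum_mw_m\Theta^*_{(m)}$.

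**(i) All the estimators are close to their targets.** Fix $r>0$. Let $h_{0m}(\Delta)=Q_n(\Theta^*_{(m)}+\Delta)-Q_n(\Theta^*_{(m)})$, and let $h_{im}$ be the same expression with the $i$th summand removed. On the sphere $\{\Delta\in\mathbb V_m:\|\Delta\|=r/\sqrt{\bar k}\}$ we have $\|\Delta\|_1\le r$. Since $|z_{ij}|\le\sqrt n\,s_n$, on this sphere
$$|h_{im}(\Delta)-h_{0m}(\Delta)|\le|\mathbf z_i'\Delta|/n\le rs_n/\sqrt n\le rs_n\eta_n.$$
By Lemma B.1, it follows that $h_{im}\ge\gamma_n(r)-O_P(\eta_n)$ on these spheres, uniformly in $0\le i\le n$ and $m\le M$. This lower bound is positive w.p.a.1 by (3.2).

A minimizer of $h_{im}$ has value at most zero. So (A.2) shows that, w.p.a.1, every $\hat\Theta_{(m)}$ and every $\hat\Theta_{i(m)}$ is within $r/\sqrt{\bar k}$ of $\Theta^*_{(m)}$. On that event, for all $\mathbf w\in\mathcal W$,
$$|CV_n(\mathbf w)-Q_n(\Theta^*(\mathbf w))|\le\frac r{\sqrt{\bar k}}\max_m\frac1n\sum_i\|\mathbf x_{i(m)}\|\le rs_n, \tag{B.1}$$
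$$|FPE_n(\mathbf w)-Q(\Theta^*(\mathbf w))|\le rc_{\mathbf x}^{1/8}. \tag{B.2}$$
Here we used the Lipschitz property of $\rho_\tau$, with Cauchy–Schwarz in (B.1) and (A.1) in (B.2).

**(ii) A uniform law over the weights.** Apply (A.2) to $h(\Delta)=Q(\Theta^*_{(m)}+\Delta)-Q(\Theta^*_{(m)})$, with $t=1/\sqrt{\bar k}$ and $\Delta=-\Theta^*_{(m)}$. Since $h(-\Theta^*_{(m)})\le Q(0)$,
$$\|\Theta^*_{(m)}\|_1\le\sqrt{\bar k}\,\|\Theta^*_{(m)}\|\le R_n\equiv\max\{1,\,Q(0)/\gamma_n(1)\}.$$
Hence $\|\Theta^*(\mathbf w)\|_1\le R_n$ for all $\mathbf w\in\mathcal W$. By (A.1), $\gamma_n(1)\le c_{\mathbf x}^{1/8}$, so $R_n\eta_n\le C\eta_n/\gamma_n(1)\to0$. Lemma B.1 with every $\Theta_m=0$, together with the law of large numbers for $\rho_\tau(y_i)$, now gives
$$\sup_{\mathbf w\in\mathcal W}|G_n(\Theta^*(\mathbf w))|\le|G_n(0)|+O_P(R_n\eta_n)=o_P(1). \tag{B.3}$$

**(iii) Conclusion.** Since $s_n=O_P(1)$ and $r$ is arbitrary, (B.1)–(B.3) imply
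$$D_n\equiv\sup_{\mathbf w\in\mathcal W}|CV_n(\mathbf w)-FPE_n(\mathbf w)|=o_P(1).$$
The conditional quantile minimizes expected check loss, so $FPE_n(\mathbf w)\ge E\rho_\tau(\varepsilon)$. This constant is positive because $P(\varepsilon>0)=1-\tau$. As $\hat{\mathbf w}$ minimizes $CV_n$,
$$0\le\frac{FPE_n(\hat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}FPE_n(\mathbf w)}-1\le\frac{2D_n}{E\rho_\tau(\varepsilon)}=o_P(1).\qquad■$$

## C Proof of Theorem 3.4

**(i) Construction.** Let $T$ take the values I, II, III with probabilities $1/2$, $1/5$, $1/5$, and the value $l=1,2,\dots$ with probability $\pi_l=2^{-l}/10$. Put $\mu=1$ in cells I and II, $\mu=0$ in cell III, and $\mu=3l$ in cell $l$. Let $\zeta_j$ be standard normal variables and $\xi_j$ uniform random signs, independent of one another and of $T$. The regressors are
$$1,\quad\mu,\quad d=\mathbf 1\{T=\mathrm I\}+2\cdot\mathbf 1\{T=\mathrm{II}\},\quad\zeta_j\mathbf 1\{T=\mathrm{III}\},\quad\xi_j\mathbf 1\{T\in\{\mathrm{II},l\}\}\qquad(j,l\ge1).$$

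Write $\tilde\zeta=(\zeta_1,\dots,\zeta_{8^l-1})'\mathbf 1\{T=\mathrm{III}\}$. Choose increasing integers $n_l\ge2^{20l}$ so large that, at $n=n_l$ and with probability at least $1-1/l$,
$$\frac1n\sum_i|\tilde\zeta_i'\beta|\ge\frac12E|\tilde\zeta'\beta|\qquad\text{for all }\beta. \tag{C.1}$$
This is possible by the uniform law of large numbers on the unit sphere of a fixed dimension.

Fix a small $\delta>0$. Let $\varepsilon$ be independent of everything above, with a density $f_\varepsilon$ made of symmetric triangles. At each of the points $\pm3l$ there is a triangle of height one and half-width $\delta/n_l^2$. The remaining mass forms a triangle on $[-\delta,\delta]$. Then $f_\varepsilon$ is symmetric, bounded and continuous, $P(|\varepsilon|\ge\delta)\le\delta$, and $E|\varepsilon|\le2\delta$. Set $y=\mu+\varepsilon$.

For $n_l\le n<n_{l+1}$, take $M=n_l$ models, each of dimension $8^l$. All of them contain $\tilde\zeta$. Model 1 adds $d$, and model $m\ge2$ adds $\xi_m\mathbf 1\{T\in\{\mathrm{II},l\}\}$.

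The two blocks of each model have disjoint supports, so they are fitted separately. The $\tilde\zeta$ block solves the same problem in every model. Its solution is almost surely unique once cell III contains at least $8^l$ observations, because its data are continuously distributed. So this block has the same fit in every model.

**(ii) The assumptions hold.** A.1 and A.2(i) are immediate. By symmetry, the pseudo-true coefficients of the $\zeta$ and $\xi$ regressors are zero. The coefficient of $d$ is a median of $y/d$ weighted by $d$. The event $\{T=\mathrm I,|\varepsilon|<\delta\}$ carries at least a fraction $5(1-\delta)/9>1/2$ of the weight, so this coefficient lies in $(1-\delta,1+\delta)$.

Consequently $A_{(m)}$ is diagonal. Its entries are fixed positive constants, except for the $\xi_m$ entry, which is $\pi_lf_\varepsilon(-3l)=\pi_l$. Also $4B_{(m)}=\Sigma_{(m)}$ is diagonal with entries in $[1/5,2]$. We may thus take every $\underline c_{A(m)}$ proportional to $2^{-l}=\bar k^{-1/3}$, and the other eigenvalue constants fixed. Since $M\le n$ and $\bar k^4\le n^{3/5}$, the rest of A.2, as well as A.3 and (3.1), holds.

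**(iii) A tied model.** Let $n=n_l$ with $l\to\infty$, and let $J=\{i:T_i\in\{\mathrm{II},l\}\}$. The following statements hold w.p.a.1.

- No error falls in the triangle at $-3l$. Hence $|y_i|\ge1-\delta$ for all $i\in J$.
- All full-sample and leave-one-out coefficients of $d$ lie in $[1-\delta,1+\delta]$, by the weighting argument in (ii).
- All such coefficients of the $\xi_m$ regressors lie in $[-1-\delta,1+\delta]$. Indeed, they are medians of the values $\xi_{im}y_i$, $i\in J$, with at most one value deleted, and more than $|J|/2+1$ of these $|y_i|$ are at most $1+\delta$.

The number $|J|$ is even with probability tending to $1/2$. Condition on the $(y_i,T_i)$ and suppose that it is even. Independently for each $m\ge2$, exactly half of the values $\xi_{im}y_i$, $i\in J$, are positive with probability at least $(2n)^{-1/2}$. Since $M=n$, with unconditional probability tending to $1/2$ some model $m_0$ has such a tie.

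In model $m_0$, deleting $i\in J$ leaves a majority whose sign is opposite to that of $\xi_{im_0}y_i$. The leave-one-out prediction of $y_i$ is therefore within $\delta$ of $-\operatorname{sign}(y_i)$.

**(iv) The weights are not optimal.** We work on the tie event and write $v=1-w_1$. The inequalities below hold uniformly in $\mathbf w$, outside an event of vanishing probability, with absolute constants in the $O(\delta)$ terms. Cell $l$ contributes $o_P(1)$ to both criteria. The cells other than I, II and $l$ contribute amounts $H_n$ to $2CV_n$ and $H_n'$ to $2FPE_n$ that do not depend on $\mathbf w$.

Up to $O(\delta)$, the leave-one-out prediction is $1-v$ in cell I and at least $2(1-v)-v$ in cell II. Hence
$$2CV_n(\mathbf w)\ge H_n+\frac v2+\frac{1-3v}5-O(\delta)=H_n+\frac15-\frac v{10}-O(\delta).$$
Now give weight $2/3$ to model 1 and $1/3$ to model $m_0$. The prediction in cell II is then $1+O(\delta)$, except for the fraction $O(\delta)$ of observations with $y_i<0$. For these weights $2CV_n\le H_n+1/6+O(\delta)$. It follows that $1-\hat w_1\ge1/3-O(\delta)$.

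For a new observation the $\xi_m$ are independent and centered. By Jensen's inequality, deleting their contribution cannot increase the expected loss. Thus
$$2FPE_n(\mathbf w)\ge H_n'+\frac v2+\frac{1-2v}5-O(\delta)=H_n'+\frac15+\frac v{10}-O(\delta),$$
whereas model 1 alone has $2FPE_n\le H_n'+1/5+O(\delta)$. For small enough $\delta$, therefore,
$$FPE_n(\hat{\mathbf w})-\inf_{\mathbf w\in\mathcal W}FPE_n(\mathbf w)\ge\frac1{60}-O(\delta)\ge\frac1{100}.$$

It remains to bound the denominator. The fitted coefficient $\hat\beta$ of $\tilde\zeta$ has no larger sample loss than zero does, so $\sum_i|\tilde\zeta_i'\hat\beta|\le2\sum_i|y_i|$. By (C.1),
$$H_n'\le E|y|+\frac4n\sum_i|y_i|\le6E|y|\qquad\text{w.p.a.1}.$$
Along $n=n_l$, the ratio in (3.3) thus exceeds a constant greater than one with probability at least $1/2-o(1)$. ■
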